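# On the number of components and local minimizers under few quadratic constraints and some applications

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $k\ge3$ we show that the largest number of connected components of a compact set given by $k$ quadratic inequalities in $\mathbb R^n$ has order $n^{k-1}$. This order is attained with $k-1$ convex inequalities and a concave one. It is also attained by nonsingular complete intersections of $k$ real quadrics, which extends the growth rate found by Degtyarev, Itenberg and Kharlamov for $k=3$. As a consequence, the largest number of strict local minimizers of a quadratic function on the intersection of a fixed number $p\ge2$ of ellipsoids has order $n^p$. For the Celis–Dennis–Tapia problem the order is $n^2$.

We apply the results to the standard embedding of double quadratic problems. With three quadratic constraints, the feasible set can vanish locally at quadratically many points where no linear constraint is active. With a single quadratic constraint over a polytope, the set of generalized critical points, taken over all real parameter values, is always path-connected.

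**Keywords:** quadratic constraints, intersections of real quadrics, local minimizers, pathfollowing methods, jumps, generalized critical point

## 1 Introduction

We study the sets

$$M=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,k\}$$

and the optimization problems

$$\min\{g_i(x)\mid g_j(x)\le 0,\ j\ne i\},\qquad i=1,\dots,k,\tag{$Q_i$}$$

where $g_1,\dots,g_k$ are quadratic, i.e. real polynomials of degree at most two. We are mainly interested in small $k$ and large $n$.

Our motivation comes from the double quadratic problems of Mbunga [15]. In these problems

$$f(x)=(x-x^o)^TD(x-x^o),\qquad D\text{ positive definite},$$

is minimized on $P\cap M$, where $P$ is a polytope. There are two classes:

- $(P_1)$: $k=3$, the functions $g_1,g_2$ are convex and $g_3$ is concave;
- $(P_2)$: $k=1$ and $g_1$ is concave.

**Starting situation.** One chooses $x^o\in\operatorname{int}P$ with

$$g_1(x^o)>0,\qquad g_j(x^o)<0\quad(j\neq1),\tag{C}$$

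and follows paths for the standard embedding

$$P(t):\quad\min\{f(x)\mid x\in M(t)\},$$

$$M(t)=\{x\in P\mid g_1(x)+(t-1)g_1(x^o)\le0,\ \ g_j(x)\le0\ (j\ne1)\}.$$

The aim is to get from $(x^o,0)$ to $t=1$. An obstacle met in [15] is that a component of $M(t)$ may shrink to a point and disappear, so that no jump by descent is available. We call such a point a *dead end*.

A polytope with many vertices can evidently produce many dead ends. We ask how many components, local minimizers and dead ends the few quadratic constraints can produce on their own. We obtain the following answers.

1. Let $k\ge3$ and $n\ge k^2$. The largest number of components of a compact set $M$ lies between
$$\lfloor n/k^2\rfloor^{k-1}\qquad\text{and}\qquad(2n+1)^{k-1}.$$
The same holds for the largest number of strict local minimizers of $(Q_i)$. The examples have $k-1$ strictly convex functions and a strictly concave one (Theorems 1–3).
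2. The same lower bound holds for the number of components of a nonsingular complete intersection of $k$ quadrics in $\mathbb{RP}^n$ (Theorem 2).
3. For $(P_1)$, the largest number of dead ends in the interior of $P$ has order $n^2$ (Theorem 4).
4. For $(P_2)$, even with an indefinite $g_1$, all generalized critical points of $P(t)$, $t\in\mathbb R$, lie in one path component (Theorem 5).

Thus the order of growth in $n$ is determined for every fixed $k\geq 3$. We do not determine the leading constants.

**Remark 1 (components).** Barvinok [1] bounded the Betti numbers of sets given by $k$ quadratic inequalities by $n^{O(k)}$. Lerario [13] proved the bound $O(n)^{k-1}$ for the sum of the Betti numbers of an intersection of $k$ quadrics in $\mathbb{RP}^n$. A large sum need not mean many components: for nonsingular intersections of two quadrics the sum can grow linearly, while the number of components stays bounded.

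The closest earlier result is due to Degtyarev, Itenberg and Kharlamov [4]. For nonsingular intersections of three quadrics, they showed that the largest number of components lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$. Their constant is better than ours for $k=3$. Their proof uses plane spectral curves, which are special to three quadrics. To our knowledge, the order of growth was not known for $k\ge4$.

**Remark 2 (local minimizers).** Martínez [14] proved that a quadratic function on a ball has at most one local minimizer that is not global. The problem with two ellipsoids was introduced by Celis, Dennis and Tapia [3]. Polynomial algorithms for its global solution are given in [2, 18]. Nie and Ranestad [17] computed the generic number of complex Karush–Kuhn–Tucker points under $p$ quadratic constraints, which has order $n^p$. We show that, for each fixed $p\geq 2$, a positive proportion of these points, independent of $n$, can be real local minimizers.

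Section 2 contains the background. In Section 3 we construct the sets with many components. In Section 4 we pass to nondegenerate data and prove the upper bound. Section 5 contains the applications.

## 2 Theoretical Background

Consider a problem with finitely many smooth inequality constraints. A feasible point is a *generalized critical point* (g.c. point) if the gradients of the objective and of the active constraints form a linearly dependent family (Jongen, Jonker and Twilt [12]). We put

$$\Sigma_{gc}=\{(x,t)\in\mathbb R^n\times\mathbb R\mid x\text{ is a g.c. point of }P(t)\}.$$

For pathfollowing and jumps in this set we refer to [9].

A local minimizer is *nondegenerate* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space. Such a minimizer is strict. Together with its multipliers, it is a nonsingular solution of the Karush–Kuhn–Tucker equations for its active set.

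**Definition 1.** A point $(\bar x,\bar t)$ is a *dead end* of $P(t)$ if $\bar x$ is an isolated point of $M(\bar t)$ and $g_1(\bar x)=(1-\bar t)g_1(x^o)$.

Dead ends correspond one-to-one to the strict local minimizers of $g_1$ on $\{x\in P\mid g_j(x)\le0,\ j\ne1\}$. For $t>\bar t$, the set $M(t)$ is empty near $\bar x$.

We shall use three known facts. Let $h,g_1,\dots,g_p$ be quadratic.

**(F1)** (Spingarn and Rockafellar [19].) For almost all $(a,e)\in\mathbb R^n\times\mathbb R^p$, every local minimizer of
$$\min\{h(x)+a^Tx\mid g_j(x)\le e_j,\ j=1,\dots,p\}$$
is nondegenerate.

**(F2)** (Two-homogeneous Bézout theorem [16]; cf. [17].) The system
$$\nabla h(x)+\sum_{j=1}^p\mu_j\nabla g_j(x)=0,\qquad g_1(x)=\dots=g_p(x)=0$$
has at most $2^p\binom np$ nonsingular solutions $(x,\mu)$. Indeed, it has $n$ equations of bidegree at most $(1,1)$ and $p$ equations of bidegree at most $(2,0)$.

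**(F3)** On a nonempty compact set, $h(x)+a^Tx$ has a unique global minimizer for almost all $a$. This holds wherever the optimal value, a concave function of $a$, is differentiable.

The exceptional sets of coefficients that occur below are semialgebraic. By Fubini's theorem, (F1) and (F3) therefore give statements about almost all tuples of quadratic functions.

## 3 Properties of the feasible set

In Theorems 1 and 2 we assume

$$k\ge3,\qquad m\ge1,\qquad n\ge k(k-1)m+k-2.\tag{1}$$

If $n\ge k^2$, the integer $m=\lfloor n/k^2\rfloor$ satisfies (1).

**Theorem 1.** Assume (1). There are $m^{k-1}$ pairwise disjoint bounded open sets $U\subset\mathbb R^n$ and a nonempty open set $\mathcal O$ of $k$-tuples of quadratic functions such that every $(g_1,\dots,g_k)\in\mathcal O$ has the following properties:

- (i) $g_1,\dots,g_{k-1}$ are strictly convex and $g_k$ is strictly concave;
- (ii) $M$ meets none of the boundaries $\partial U$;
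- (iii) each $U$ contains a point at which all $g_j$ are negative;
- (iv) some point $x^o$ satisfies (C).

In particular, $M$ is compact and has at least $m^{k-1}$ connected components.

**Main idea of the proof.** Put $d=k-2$.

*Step 1.* We construct a quadratic function on a sphere that depends quadratically on a parameter $u\in\mathbb R^d$. Its minimum is negative at the centres of $m^{d+1}$ cubes and positive on their boundaries. The sign is decided by comparing two eigenvalues. The first follows $m$ different parabolas in succession. The second dips below the first $m^d$ times along each parabola. All parabolas share the same $dm$ auxiliary variables, which keeps the dimension linear in $m$.

*Step 2.* We turn the parameter into a variable, using the equality case of the Cauchy–Schwarz inequality. This takes $d$ equations besides that of the sphere.

*Step 3.* We replace the equations by convex inequalities.

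Repeated oscillation about a conic is the principle of Hilbert's construction of plane curves [10], which underlies [4]. Here the oscillations are built directly into the matrices, and this works for every $d$.

### 3.1 Preliminary results

For $l=1,\dots,m$ define

$$\sigma_l(\tau)=(\tau-l+1)(\tau-l).$$

If $l-1<\tau<l$, then $\sigma_l(\tau)<0$ and $\sigma_h(\tau)>0$ for $h\ne l$. We introduce two symmetric matrices, with rows and columns indexed by $0,\dots,m$:

$$\Lambda_{ij}=-|i-j|,\qquad T(\tau)_{ij}=(i-\tau)(j-\tau)\,(m-|i-j|).$$

**Lemma 1.** The matrix $\Lambda$ has one negative and $m$ positive eigenvalues. If $l\in\{1,\dots,m\}$ and $l-1<\tau<l$, then:

- (a) $T(\tau)-\sigma\Lambda$ is positive definite for $\sigma_l(\tau)<\sigma<0$;
- (b) there is a vector $v$ with $v^T\Lambda v<0$ and $(T(\tau)-\sigma_l(\tau)\Lambda)v=0$.

*Proof.* Fix $\tau\in(l-1,l)$ and omit it from the notation. Let $\Delta=\operatorname{diag}(i-\tau)$, and let $\mathbf 1$ be the vector of ones. Then $T=\Delta(\Lambda+m\mathbf 1\mathbf 1^T)\Delta$.

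For $h=1,\dots,m$ put

$$v_h=(h-\tau)e_{h-1}+(\tau-h+1)e_h .$$

Let $\chi_h$ have the entries $1$ for $i<h$ and $-1$ for $i\ge h$. Direct calculation gives

$$\Lambda v_h=\Delta\chi_h,\qquad\Delta v_h=\sigma_h(e_{h-1}-e_h),\qquad\Lambda(e_{h-1}-e_h)=\chi_h.$$

Since $\mathbf 1^T(e_{h-1}-e_h)=0$, we obtain

$$Tv_h=\sigma_h\Lambda v_h,\qquad v_h^T\Lambda v_{h'}=\sigma_h(e_{h-1}-e_h)^T\chi_{h'}=2\sigma_h\delta_{hh'}.$$

Next put $v_0=(m-\tau)e_0-\tau e_m$ and $\sigma_0=\tau(m-\tau)>0$. Then

$$\Lambda v_0=-m\Delta\mathbf 1,\qquad\Delta v_0=-\sigma_0(e_0+e_m),\qquad\Lambda(e_0+e_m)=-m\mathbf 1.$$

It follows that

$$Tv_0=\sigma_0\Lambda v_0,\qquad v_0^T\Lambda v_0=2m\sigma_0,\qquad v_h^T\Lambda v_0=0\quad(h\ge1).$$

Thus $v_0,\dots,v_m$ are $\Lambda$-orthogonal, and $v_h^T\Lambda v_h$ is negative for $h=l$ and positive otherwise. They form a basis, and $\Lambda$ has the stated signature.

In this basis the form $T-\sigma\Lambda$ is diagonal, with entries $(\sigma_h-\sigma)\,v_h^T\Lambda v_h$. All of them are positive when $\sigma_l<\sigma<0$. This proves (a), and $v=v_l$ proves (b). ∎

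For $l,i\in\{1,\dots,m\}$, let $I_{li}$ be the closed interval of length $1/(m+1)$ with midpoint

$$c_{li}=l-1+\frac{i}{m+1}.$$

It is contained in $(l-1,l)$. A *cube of level $l$* is a product $I_{li_1}\times\dots\times I_{li_d}\subset\mathbb R^d$. Altogether there are $m\cdot m^d=m^{k-1}$ cubes, and their interiors are pairwise disjoint.

**Lemma 2.** There is a symmetric matrix $S(u)$ of order $m+dm$, with entries quadratic in $u\in\mathbb R^d$, such that for every $l$ and every cube $C$ of level $l$ the matrix

$$S(u)-\sigma_l(u_1)I$$

is positive definite for $u\in\partial C$ and has a negative eigenvalue at the centre of $C$.

*Proof.* For $h=1,\dots,m$ put

$$w_h(\tau)=K_h\prod_{i=1}^m\frac{(\tau-c_{hi})^2}{\tau^2+i^2},$$

where $K_h>0$ is so large that $w_h\ge2$ at the endpoints of all intervals $I_{hi}$. For a cube $C$ of level $l$, the function

$$W_l(u)=\sum_{j=1}^dw_l(u_j)-1$$

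equals $-1$ at the centre and is at least $1$ on $\partial C$.

We claim that there are real numbers $\alpha_{hi},\beta_{hi},\gamma_h$ with

$$w_h(\tau)=\gamma_h-\sum_{i=1}^m\frac{(\alpha_{hi}+\beta_{hi}\tau)^2}{\tau^2+i^2}.\tag{2}$$

By partial fractions, $w_h$ is a constant plus terms $(a+b\tau)/(\tau^2+i^2)$ with real $a,b$. Let $\zeta$ be a complex root of $\tau^2+i^2$. Since $\zeta$ is not real, there are real $\alpha,\beta$ with $(\alpha+\beta\zeta)^2=-(a+b\zeta)$. The real polynomial $(\alpha+\beta\tau)^2+a+b\tau$ vanishes at $\zeta$ and $\bar\zeta$, so it equals $\beta^2(\tau^2+i^2)$. Hence

$$\frac{a+b\tau}{\tau^2+i^2}=\beta^2-\frac{(\alpha+\beta\tau)^2}{\tau^2+i^2},$$

which proves (2). Note that the denominators in (2) do not depend on $h$.

Let $R(u)$ be the $m\times dm$ matrix with entries $R_{h,(j,i)}=\alpha_{hi}+\beta_{hi}u_j$. For $\varepsilon>0$ define

$$S(u)=\begin{pmatrix}\operatorname{diag}_h\big(\sigma_h(u_1)+\varepsilon(d\gamma_h-1)\big)&R(u)\\ R(u)^T&\varepsilon^{-1}\operatorname{diag}_{(j,i)}(u_j^2+i^2)\end{pmatrix}.$$

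Let $u$ range over a cube of level $l$. All the following estimates for $\varepsilon\to0$ are uniform on this cube.

The lower right block of $S(u)-\sigma_l(u_1)I$ is positive definite. Its inverse is $\varepsilon\operatorname{diag}\big((u_j^2+i^2)^{-1}\big)+O(\varepsilon^2)$. The Schur complement of this block is therefore

$$\operatorname{diag}_h\big(\sigma_h(u_1)-\sigma_l(u_1)\big)+\varepsilon E(u)+O(\varepsilon^2),\tag{3}$$

where $E(u)$ is continuous and independent of $\varepsilon$. By (2), $E(u)_{ll}=W_l(u)$.

For $h\ne l$, the difference $\sigma_h(u_1)-\sigma_l(u_1)$ has a positive lower bound on the cube. For small $\varepsilon$, the submatrix of (3) with indices $h\ne l$ is thus positive definite and has a bounded inverse. The off-diagonal entries in row $l$ are $O(\varepsilon)$. Taking a second Schur complement leaves the number

$$\varepsilon W_l(u)+O(\varepsilon^2).$$

For small $\varepsilon$, this number is positive on $\partial C$ and negative at the centre. There are finitely many cubes, so one value of $\varepsilon$ serves for all. ∎

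**Lemma 3.** There is a polynomial $\psi(z,u)$ on $\mathbb R^{km}\times\mathbb R^d$, of degree at most two in $z$ and at most two in $u$, such that for every cube $C$ with centre $u_C$:

- (a) $\psi(z,u)>0$ whenever $\|z\|=1$ and $u\in\partial C$;
- (b) $\psi(z_C,u_C)<0$ for some $z_C$ with $\|z_C\|=1$.

*Proof.* Consider the block diagonal matrices

$$B(u)=T(u_1)\oplus S(u),\qquad L=\Lambda\oplus I.$$

Their order is $(m+1)+(m+dm)=km+1$. Let $C$ have level $l$.

Let $u\in\partial C$. By Lemmas 1(a) and 2, $B(u)-\sigma L$ is positive definite for $\sigma$ slightly larger than $\sigma_l(u_1)$. Hence $X^TB(u)X>0$ for all $X\ne0$ with $X^TLX=0$.

Now let $u=u_C$. Take $v$ from Lemma 1(b), and take $b$ with $b^T(S(u)-\sigma_l(u_1)I)b<0$. Scale $b$ so that $\|b\|^2=-v^T\Lambda v$. Then $X=(v,b)$ satisfies $X^TLX=0$ and

$$X^TB(u)X=X^T\big(B(u)-\sigma_l(u_1)L\big)X=b^T\big(S(u)-\sigma_l(u_1)I\big)b<0.$$

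By Lemma 1, a linear change of coordinates, independent of $u$, turns $L$ into $\operatorname{diag}(-1,1,\dots,1)$. In these coordinates, the nonzero solutions of $X^TLX=0$ are the nonzero multiples of the vectors $(1,z)$ with $\|z\|=1$. We let $\psi(z,u)$ be the value of the form $B(u)$ at $(1,z)$. ∎

For quadratic functions $\varphi_0,\dots,\varphi_{d+1}$ on $\mathbb R^n$ we write

$$V=\{x\mid\varphi_0(x)=\dots=\varphi_d(x)=0\},\qquad Z=\{x\in V\mid\varphi_{d+1}(x)\le0\}.$$

**Lemma 4.** Assume (1). There are pairwise disjoint bounded open sets $U_C\subset\mathbb R^n$, one for each cube, and a nonempty open set of tuples $(\varphi_0,\dots,\varphi_{d+1})$ with $\varphi_0$ strictly convex, such that for each $C$:

- (S1) $Z\cap\partial U_C=\emptyset$;
- (S2) there is a path in $V$ from a point of $U_C$ with $\varphi_{d+1}<0$ to a point with $\varphi_{d+1}>0$, along which $\nabla\varphi_0,\dots,\nabla\varphi_d$ are linearly independent.

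*Proof.* Write $x=(z,u,y_1,\dots,y_d,\omega)$ with $z,y_j\in\mathbb R^{km}$ and $u\in\mathbb R^d$. These variables take up $k(k-1)m+k-2$ coordinates, and $\omega$ collects the remaining ones, if there are any.

Every monomial of $\psi$ is a product of two factors from the list $1,\ z_i,\ u_j,\ u_jz_i$. Hence there is a quadratic function $q(z,u,y_1,\dots,y_d)$ with

$$q(z,u,u_1z,\dots,u_dz)=\psi(z,u).$$

For $\eta>0$ define

$$\varphi_0=\|z\|^2-1,\qquad\varphi_j=z^Ty_j-u_j\quad(j=1,\dots,d),$$

$$\varphi_{d+1}=\sum_{j=1}^d\|y_j\|^2-\|u\|^2+\|\omega\|^2+\eta q.$$

Put $N=\sum_j\|y_j-u_jz\|^2+\|\omega\|^2$. On $V$ we have $\|y_j-u_jz\|^2=\|y_j\|^2-u_j^2$, and so

$$\varphi_{d+1}=N+\eta q\qquad\text{on }V.\tag{4}$$

Let

$$U_C=\{x\mid u\in\operatorname{int}C,\ \|z\|<2,\ N(x)<1\}.$$

These sets are bounded, open and pairwise disjoint.

Consider the compact set $V\cap\partial U_C$. At any of its points with $N=0$ we have $u\in\partial C$, and hence $q=\psi(z,u)>0$ by Lemma 3(a). Thus $N$ has a positive lower bound on the part of this set where $q\le0$. By (4), (S1) holds for all cubes once $\eta$ is small enough.

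For (S2), keep $z=z_C$ and $\omega=0$ fixed, put $y_j=u_jz_C$, and move $u$ along a segment from $u_C$ to $\partial C$. This path lies in $V$. Along it, $\varphi_{d+1}=\eta\psi(z_C,u)$ goes from a negative to a positive value. The gradients are independent, because $\varphi_j$ is the only one of $\varphi_0,\dots,\varphi_d$ that depends on $u_j$, and $\nabla\varphi_0\neq0$.

Both properties survive small changes of all coefficients. For (S1) this follows from the compactness of $\partial U_C$. For (S2) it follows from the implicit function theorem, applied in the normal spaces of $V$ along the compact path. In particular, we may add a small positive multiple of $\|u\|^2+\sum_j\|y_j\|^2+\|\omega\|^2$ to $\varphi_0$, which makes it strictly convex. A small neighbourhood of the resulting tuple is the required open set. ∎

### 3.2 Proof of Theorem 1

Take a tuple from Lemma 4 and define

$$g_j=\varphi_0+\delta\varphi_j\quad(j=1,\dots,d),\qquad g_{k-1}=\varphi_0-\delta\sum_{j=1}^d\varphi_j,\qquad g_k=\varphi_{d+1}-K\varphi_0.$$

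Fix $\delta>0$ so small that $g_1,\dots,g_{k-1}$ are strictly convex. For large $K$, the function $g_k$ is strictly concave. This gives (i).

The set $G=\{x\mid g_j(x)\le0,\ j<k\}$ is compact. Since $g_1+\dots+g_{k-1}=(k-1)\varphi_0$, we have $\varphi_0\le0$ on $G$, with equality exactly on $V$. As $K$ increases, the compact sets

$$M=\{x\in G\mid\varphi_{d+1}(x)\le K\varphi_0(x)\}$$

therefore decrease, and their intersection is $Z$. By (S1), they miss the compact set $\bigcup_C\partial U_C$ for large $K$. This gives (ii).

At the initial point of the path in (S2), we have $g_1=\dots=g_{k-1}=0$ and $g_k<0$. The functions $g_1,\dots,g_{k-1}$ arise from $\varphi_0,\dots,\varphi_d$ by an invertible linear transformation, so their gradients are independent there. Hence they take every sign pattern at nearby points of $U_C$, while $g_k$ stays negative. This gives (iii) and (iv).

Properties (i)–(iv) are stable under small changes of the coefficients, which yields $\mathcal O$. Finally, by (ii) and (iii), each set $M\cap U_C$ is nonempty, open and closed in $M$. ∎

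### 3.3 Illustrative example

For $k=3$ the construction uses $x=(z,u,y)\in\mathbb R^{3m}\times\mathbb R\times\mathbb R^{3m}$, so that $n=6m+1$. With $\varphi_0=\|z\|^2+\rho(u^2+\|y\|^2)-1$, the constraints are

$$g_{1,2}=\varphi_0\pm\delta\,(z^Ty-u),\qquad g_3=\|y\|^2-u^2+\eta\,q(z,u,y)-K\varphi_0.$$

The small positive numbers are chosen in the order $\varepsilon,\eta,\rho,\delta,1/K$. The set $M$ is the intersection of two ellipsoids with the interior of a third one removed. It has at least $m^2$ components.

## 4 Regularization

The examples fill open sets of data, so they can be chosen nondegenerate.

**Theorem 2.** Assume (1).

- (a) For almost all tuples in $\mathcal O$, each of the problems $(Q_1),\dots,(Q_k)$ has at least $m^{k-1}$ nondegenerate local minimizers with negative objective value.
- (b) There is a nonsingular complete intersection of $k$ real quadrics in projective $n$-space whose real locus has at least $m^{k-1}$ connected components.

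*Proof.* (a) By (F1), for almost all tuples every local minimizer of every $(Q_i)$ is nondegenerate. For each $U$ in Theorem 1, the set $M\cap U$ is compact and nonempty. Let $x_U$ minimize $g_i$ on it. By (iii), $g_i(x_U)<0$. A feasible point of $(Q_i)$ in $U$ with a smaller value would belong to $M\cap U$, which is impossible. So $x_U$ is a local minimizer of $(Q_i)$.

(b) By Bertini's theorem, the tuples whose homogenizations define a nonsingular complete intersection form a nonempty Zariski open set. We may therefore choose such a tuple in the open set of Lemma 4. Its real locus $Y$ has no points at infinity, since $\varphi_0$ is strictly convex. Thus $Y\subset Z$, and $Y$ misses every $\partial U_C$.

Follow the path of (S2) up to the first zero of $\varphi_{d+1}$. This part of the path lies in $Z$, so by (S1) it stays in $U_C$. Hence every $Y\cap U_C$ is nonempty, open and closed in $Y$. ∎

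Together with the upper bound of [13], part (b) shows that the largest number of components of such an intersection has order $n^{k-1}$ for every fixed $k\ge3$.

For inequalities, the matching upper bound comes from the usual count of critical points. Put

$$b(p,n)=\sum_{j=0}^p2^j\binom pj\binom nj\ \le\ (2n+1)^p.$$

**Theorem 3.** For arbitrary quadratic functions $g_1,\dots,g_k$, each problem $(Q_i)$ has at most $b(k-1,n)$ strict local minimizers. If $M$ is compact, it has at most $b(k-1,n)$ connected components.

*Proof.* We may take $i=k$. Suppose that $U_1,\dots,U_r$ are pairwise disjoint bounded open sets and $c_1,\dots,c_r$ are numbers such that

$$\{x\mid g_k(x)\le c_\nu,\ \ g_j(x)\le0\ (j<k)\}$$

meets $U_\nu$ but not $\partial U_\nu$. For $r$ strict local minimizers, small balls around them and their objective values have this property. For the finitely many components of a compact set $M$, take small neighbourhoods and $c_\nu=0$. It suffices to prove $r\le b(k-1,n)$.

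By compactness there is a $\delta>0$ such that, for all $\nu$,

$$\max\{g_1,\dots,g_{k-1},\,g_k-c_\nu\}>2\delta\qquad\text{on }\partial U_\nu.$$

By (F1), choose $e\in(0,\delta)^{k-1}$ and $a$ with $|a^Tx|<\delta$ on all sets $\operatorname{cl}U_\nu$, such that

$$\min\{g_k(x)+a^Tx\mid g_j(x)\le e_j,\ j<k\}$$

has only nondegenerate local minimizers. This problem has a feasible point in $U_\nu$ with value less than $c_\nu+\delta$. At its feasible points on $\partial U_\nu$, the value exceeds $c_\nu+\delta$. So it has a local minimizer in each $U_\nu$.

By (F2), each active set of size $j$ accounts for at most $2^j\binom nj$ of these minimizers. Summing over the active sets gives the bound. ∎

The exponent remains asymptotically correct when $k$ grows with $n$.

**Corollary 1.** Let $c(k,n)$ be the largest number of components of a compact set given by $k$ quadratic inequalities in $\mathbb R^n$. For fixed $k\ge3$, we have $c(k,n)=\Theta(n^{k-1})$. Moreover, uniformly in $k\ge3$,

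$$c(k,n)=(n/k)^{(1+o(1))(k-1)}\qquad\text{as }n/k\to\infty.$$

*Proof.* The first claim follows from Theorems 1 and 3. For $n\ge2k$ we have

$$b(k-1,n)\le3^{k-1}\binom n{k-1}\le(13n/k)^{k-1}.$$

For the lower bound, fix an integer $\kappa\ge3$ and put $\nu=\lfloor n/k\rfloor$. We may assume $\nu\ge2\kappa$. Write $k=k_1+\dots+k_r$, with $r=1$ if $k\le2\kappa$, and with $\kappa\le k_i\le2\kappa$ otherwise. Then $k-r\ge(1-1/\kappa)(k-1)$.

Split the variables into groups of sizes at least $k_i\nu$, and apply Theorem 1 in each group. The product of the resulting sets has at least $\lfloor\nu/(2\kappa)\rfloor^{k-r}$ components. Since $\kappa$ is arbitrary, the claim follows. ∎

## 5 Some applications

### 5.1 Quadratic optimization over ellipsoids

Apply Theorems 2(a) and 3 to $(Q_k)$ with $k=p+1$.

**Corollary 2.** For fixed $p\ge2$, the largest number of strict local minimizers of a quadratic function on the intersection of $p$ ellipsoids in $\mathbb R^n$ is $\Theta(n^p)$. This order is attained with a strictly concave objective and nondegenerate minimizers. For the Celis–Dennis–Tapia problem ($p=2$) and $n\ge7$, the largest number lies between

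$$\lfloor(n-1)/6\rfloor^2\qquad\text{and}\qquad2n^2+2n+1.$$

So the dimension-free bound of Martínez [14] has no analogue for two or more ellipsoids. Likewise, by Theorem 1, any method that returns a point in every component of a set given by $k\ge3$ quadratic inequalities has worst-case output size $\Omega(n^{k-1})$ for fixed $k$. By Theorem 2(b), the same holds for $k$ quadratic equations, for which Grigoriev and Pasechnik [8] give a method of complexity $n^{O(k)}$.

### 5.2 Dead ends of the double quadratic embedding

**Theorem 4.** Consider the embedding $P(t)$ for the class $(P_1)$.

- (a) The relative interior of an $r$-dimensional face of $P$ contains at most $2r^2+2r+1$ dead ends.
- (b) For every $n\ge7$ there is an instance with $M(1)\ne\emptyset$ and a starting point satisfying (C) that has at least $\lfloor(n-1)/6\rfloor^2-1$ dead ends $(\bar x,\bar t)$ with $\bar x\in\operatorname{int}P$ and $0<\bar t<1$.

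*Proof.* (a) Such a dead end is a strict local minimizer of $(Q_1)$ restricted to the affine hull of the face. Theorem 3 applies, and $b(2,r)=2r^2+2r+1$.

(b) Put $k=3$ and $m=\lfloor(n-1)/6\rfloor$. Choose a tuple as in Theorem 2(a). The feasible set of $(Q_1)$ is compact, so by (F3) we may assume that $(Q_1)$ has a unique global minimizer $x^*$. Let $P$ be a box containing $\{x\mid g_2(x)\le0\}$ in its interior, and take $x^o$ from Theorem 1(iv).

At least $m^2-1$ of the local minimizers $x_U$ differ from $x^*$. Choose $c>0$ such that $g_1(x^*)<-c$ and such that, for all of them,

$$-c<g_1(x_U)<0<g_1(x^o).$$

Now use $g_1+c$ as the moving constraint. Then $x^*\in M(1)$, and each $x_U\neq x^*$ gives a dead end at

$$\bar t=1-\frac{g_1(x_U)+c}{g_1(x^o)+c}\in(0,1).\qquad∎$$

### 5.3 The general quadratic optimization problem

With a single quadratic constraint, there is at most one dead end in the relative interior of each face. We now show that every dead end can then be left along $\Sigma_{gc}$. Finding all components of $\Sigma_{gc}$ is stated as an open problem for general embeddings in [5]. In the present case there is only one component.

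The proof uses the classical parametrization of the critical points of a quadratic function on spheres [7]. The set $\mathcal J$ below is a polyhedral version of the Jacobi set of two functions [6]. For concave $g_1$, the importance of the edges of $P$ is well known [11].

**Theorem 5.** Let $P=\{x\mid a_j^Tx+b_j\le0,\ j\in J\}$ be a polytope, and let $k=1$. Let $g_1$ be any quadratic function, and let $x^o\in P$ satisfy $g_1(x^o)>0$. Then $\Sigma_{gc}\subset\mathbb R^n\times\mathbb R$ is path-connected. If $M(1)\neq\emptyset$, there is a path in $\Sigma_{gc}\cap\{t\le1\}$ from $(x^o,0)$ to a point with $t=1$.

*Proof.* Put $\theta(x)=1-g_1(x)/g_1(x^o)$. The moving constraint reads $t\le\theta(x)$. Let $\mathcal J$ be the set of $x\in P$ at which $\nabla f(x)$, $\nabla g_1(x)$ and the active vectors $a_j$ are linearly dependent.

Then $(x,\theta(x))\in\Sigma_{gc}$ if and only if $x\in\mathcal J$. If $(x,t)\in\Sigma_{gc}$ with $t<\theta(x)$, then the whole segment from $(x,t)$ to $(x,\theta(x))$ lies in $\Sigma_{gc}$. So it suffices to prove that $\mathcal J$ is path-connected.

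At the vertices and on the edges of $P$, at least $n-1$ linear constraints are active. Hence $\mathcal J$ contains the graph of $P$, which is connected. By induction on the dimension, it remains to show the following: a point of $\mathcal J$ in the relative interior of a face $F$ with $\dim F\geq 2$ can be joined within $\mathcal J$ to the relative boundary of $F$.

If the vectors $a_j$ active on $F$ are dependent, then $F\subset\mathcal J$ and we are done. Otherwise our point belongs to the set $\mathcal C\subset\operatorname{aff}F$ on which the restrictions of $f$ and $g_1$ to $\operatorname{aff}F$ have dependent gradients. We have $\mathcal C\cap F\subset\mathcal J$, and $F$ is bounded. It is therefore enough to find an unbounded path in $\mathcal C$ from each of its points.

Choose affine coordinates $z$ on $\operatorname{aff}F$ in which, up to constants,

$$f=\tfrac12\|z\|^2,\qquad g_1=\sum_i\big(\tfrac12\alpha_iz_i^2+\beta_iz_i\big).$$

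Then $z\in\mathcal C$ if and only if $z=0$ or, for some real $\lambda$,

$$(\lambda-\alpha_i)z_i=\beta_i\qquad\text{for all }i.\tag{5}$$

*Case 1: (5) holds with $\lambda=\alpha_i$ for some $i$.* Then the whole line $z+\mathbb Re_i$ lies in $\mathcal C$.

*Case 2: all other points.* These lie on the curve $z_i(\lambda)=\beta_i/(\lambda-\alpha_i)$, where $z=0$ corresponds to $\lambda=+\infty$. Move $\lambda$ monotonically until it first approaches one of the numbers $\alpha_i$. Either $z(\lambda)$ is unbounded, or it converges to a point covered by Case 1.

This proves that $\Sigma_{gc}$ is path-connected. If $M(1)\ne\emptyset$, a global minimizer of $P(1)$ is a g.c. point. Join $(x^o,0)$ to it, and stop the path when it first reaches $t=1$. ∎

**Remark 3.** Every g.c. point of the general quadratic problem $\min\{g_1(x)\mid x\in P\}$ belongs to $\mathcal J$. In particular, a complete traversal of the component of $(x^o,0)$ meets every global minimizer of this problem and decides whether $M(1)$ is empty, without any jump. The latter question is left aside in [15, Remarks 10 and 11]. The traversal may have to use decreasing $t$ and multipliers of either sign. It passes through every vertex of $P$, so it can be exponentially long.
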